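\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\dhel}{d_{\rm H}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{Sharp information-theoretic stability of the independence \\ characterization of the Gumbel distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

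\maketitle

\begin{abstract} \noindent
We consider two independent random variables with continuous distribution functions, shift one of them, and ask how much their maximum reveals about which was larger. We show that if this mutual information is at most $\eps$ for every shift giving odds between $1:2$ and $2:1$, then both variables are within $O(\sqrt{\eps})$ of Gumbel laws with a common scale, in total variation. For the squared Hellinger distance the bound is $O(\eps^{2/3})$, improving to $O(\eps \log(1/\eps))$ when the hypothesis holds for all shifts. All these orders are optimal. We deduce a necessary and sufficient condition for maxima of continuous i.i.d.\ variables to converge to the Gumbel in total variation. We also give an exact variational formula for the relative entropy to the Gumbel family in terms of very large shifts.
\end{abstract}

\section{Introduction and notation}

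Two characterizations of the Gaussian distribution are used throughout information theory. The first is that it has a linear score function. The second is the Kac--Bernstein theorem, that independent variables whose sum and difference are also independent must be Gaussian. There is continuing interest in whether such statements are stable, meaning that an approximate hypothesis gives an approximate conclusion. See Mahvari and Kramer \cite{mahvari} for the Kac--Bernstein theorem, and El Fartass, Gavalakis and Kontoyiannis \cite{elfartass} for qualitative $L^1$ stability of the related entropy power inequality.

Johnson \cite{johnson} found a counterpart of the first characterization for maxima. He introduced the max-score $\Theta_X = \log(f_X/F_X)$, which is linear on $\re$ exactly when $X$ is Gumbel, and used it to study convergence in relative entropy under a von Mises condition. Our starting point is that the max-score has a statistical meaning: given that the maximum of independent $X_1$ and $X_2$ equals $x$, the log-odds that $X_2$ attained it are $\Theta_{X_2}(x) - \Theta_{X_1}(x)$. Linear max-scores with a common slope therefore mean that the maximum says nothing about the winner, whatever handicap is subtracted from $X_2$. This is a counterpart of the second characterization, and it suggests a question. If the maximum says \emph{little} about the winner, how close to Gumbel must the variables be?

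In this paper we answer this question up to absolute constants, assuming only independence and continuity of the distribution functions. Fix $0 \leq \alpha \leq 1/2$, and suppose that the mutual information between the maximum and the winner is at most $\eps \leq 1$ for each handicap giving odds between $\alpha$ and $1/\alpha$. Theorem \ref{thm:main} shows that the variables are then within $C\sqrt{\eps}$ of Gumbel laws in total variation, and within $C \omega_\alpha(\eps)$ in squared Hellinger distance, where (with $1/0 = \infty$)
\begin{equation} \label{eq:modulus}
\omega_\alpha(\eps) := \eps^{1/(1+\alpha)} \min \left\{ \frac{1}{\alpha}, \log \frac{e}{\eps} \right\}.
\end{equation}
Theorem \ref{thm:sharp} shows that for small $\eps$ both bounds are optimal, uniformly in $\alpha$, even for identically distributed variables. In particular the Hellinger exponent is determined by the longest odds allowed, while the total variation exponent does not depend on them.

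For the maximum $M_n$ of $n$ i.i.d.\ continuous variables, this explains the Gumbel limit without reference to norming constants or tail conditions. Convergence in total variation takes place if and only if, in a handicapped contest between two independent samples of size $n$, the winning value becomes uninformative about the winning sample. The same mutual information determines the rate of convergence in Hellinger distance, for polynomial or logarithmic rates (Corollary \ref{cor:maxima}).

Section \ref{sec:info} relates mutual information and Hellinger distance to the max-score. Section \ref{sec:linear} contains the main work, showing that small mutual information forces the max-score to be nearly linear, and Section \ref{sec:stab} deduces the results above. Mutual information cannot control relative entropy (Remark \ref{rem:cauchy}). However, in Section \ref{sec:relent} we show that the relative entropy to the Gumbel family can be recovered exactly, by comparing the winning values of a favourite and a long shot.

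We briefly describe earlier work. The exact statement, that an extreme is independent of its index precisely under proportional hazards, and its link with the extreme value laws, go back at least to Sethuraman \cite{sethuraman}. In discrete choice theory this is called the invariance property; see Resnick and Roy \cite{resnickroy}, Mattsson, Weibull and Lindberg \cite{mattsson} and Fosgerau et al.\ \cite{fosgerau}. Stability of the related lack of memory property has been studied at the level of distribution functions, for example by Azlarov \cite{azlarov} and Shimizu \cite{shimizu}. Classical results on strong convergence of maxima and its rate assume von Mises or second order conditions on the density \cite{dehaanresnick, reiss, sweeting}. We are not aware of any previous stability estimate for the invariance property.

Throughout, a \emph{continuous} random variable is one with a continuous distribution function; it need not have a density. The letters $C$ and $c$ denote positive absolute constants which may change from line to line. We write $D$ for relative entropy and $I$ for mutual information (in nats), and
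$$ \dtv(P,Q) = \sup_A |P(A) - Q(A)|, \qquad \dhel^2(P,Q) = \int \left( \sqrt{dP} - \sqrt{dQ} \right)^2, $$
so that $\dhel^2 \leq 2 \dtv \leq 2 \dhel$ and $\dhel^2 \leq D$. Random variables and distribution functions stand for their laws in these expressions. We write $\GG$ for the family of Gumbel laws $\exp(-e^{-(x-\mu)/\beta})$, with location $\mu \in \re$ and scale $\beta > 0$, and $\dtv(X,\GG)$, $\dhel(X,\GG)$ and $D(X \| \GG)$ for the infima over this family.

\begin{definition}
For a continuous random variable $X$ with distribution function $F$, the reversed hazard measure is $\Lambda(dx) = F(dx)/F(x)$ on $\{F > 0\}$, so that $\Lambda((x,\infty)) = -\log F(x)$. If $X$ has a density then $\Lambda(dx) = e^{\Theta_X(x)} dx$.
\end{definition}

\begin{definition} \label{def:contest}
Let $X_1$ and $X_2$ be independent and continuous, with distribution functions $F_i$ and reversed hazard measures $\Lambda_i$. For a handicap $t \in \re$ write
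$$ W_t = \max(X_1, X_2 - t), $$
and let $J_t \in \{1,2\}$ be the index attaining the maximum. Put $p_t = \pr(J_t = 1)$ and $q_t = \pr(J_t = 2)$, and when these are positive let $P_t$ and $Q_t$ be the laws of $W_t$ given $J_t = 1$ and $J_t = 2$ respectively. For $0 \leq \alpha \leq 1/2$, call $t$ \emph{admissible} if $\min(p_t,q_t) \geq \alpha \max(p_t,q_t)$, and define
$$ \II_\alpha(X_1,X_2) := \sup \left\{ I(W_t; J_t) : t \mbox{ admissible} \right\}. $$
We write $\II_\alpha(X)$ when $X_1$ and $X_2$ are independent copies of $X$.
\end{definition}

Note that $q_t$ decreases continuously from $1$ to $0$. The quantity $\II_\alpha(X_1,X_2)$ is at most $\log 2$ and is symmetric in its arguments. It does not change if we translate either variable, or multiply both by the same positive number. We write $S_t$ for the shift, acting on functions by $(S_t u)(x) = u(x+t)$ and on measures by $(S_t \Lambda)(A) = \Lambda(A+t)$.

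\begin{lemma} \label{lem:joint}
The maximum $W_t$ has distribution function $F_{W_t}(x) = F_1(x) F_2(x+t)$, and
$$ \pr(W_t \in dx, J_t = 1) = F_{W_t}(x) \Lambda_1(dx), \qquad \pr(W_t \in dx, J_t = 2) = F_{W_t}(x) (S_t \Lambda_2)(dx). $$
If $X_1$ and $X_2$ have positive densities, the log-odds of $J_t = 2$ given $W_t = x$ are
$$ \Delta_t(x) := \Theta_{X_2}(x+t) - \Theta_{X_1}(x). $$
\end{lemma}
\begin{proof}
By independence $\pr(W_t \in dx, J_t = 1) = F_2(x+t) F_1(dx)$, and $F_1(dx) = F_1(x) \Lambda_1(dx)$. The case $J_t = 2$ is the same, and the last claim follows on taking the ratio.
\end{proof}

\begin{example} \label{ex:gumbel}
A Gumbel variable has max-score $-\log \beta - (x-\mu)/\beta$ (see \cite[Example 1.2]{johnson}). If $X_1$ and $X_2$ are Gumbel with the same scale, then each $\Delta_t$ is constant, so $W_t$ and $J_t$ are independent for every $t$.
\end{example}

\section{Max-score function and mutual information} \label{sec:info}

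It is convenient to work with $e^{\Theta/2}$, or in general with the square root $U = \sqrt{\Lambda}$ of the reversed hazard measure. Given $\sigma$-finite measures $\nu_1, \ldots, \nu_k$, real numbers $a_j$ and a weight function $\phi \geq 0$, we write
$$ \Big\| \sum_j a_j \sqrt{\nu_j} \Big\|_\phi^2 := \int \phi \, \Big( \sum_j a_j \sqrt{d\nu_j/d\nu} \Big)^2 d\nu, $$
where $\nu$ is any $\sigma$-finite measure dominating the $\nu_j$. This does not depend on $\nu$, and it satisfies the triangle inequality. We identify a function $u \geq 0$ with the square root of $u(x)^2 dx$, and put $S_t \sqrt{\Lambda} = \sqrt{S_t \Lambda}$ and $U_i = \sqrt{\Lambda_i}$.

We first bound the mutual information on both sides.

\begin{lemma} \label{lem:info} In the setting of Definition \ref{def:contest}, suppose that $0 < p_t < 1$.
\begin{enumerate}
\item We have
\begin{equation} \label{eq:lower}
I(W_t;J_t) \geq \left\| \sqrt{q_t} \, U_1 - \sqrt{p_t} \, S_t U_2 \right\|_{F_{W_t}}^2.
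\end{equation}
\item If $X_1$ and $X_2$ have positive densities, then for every $a \in \re$
\begin{equation} \label{eq:upper}
I(W_t;J_t) \leq \frac{1}{2} \, \ep \left[ (\Delta_t(W_t) - a)^2 \min \left\{ \frac{1}{4}, e^{\max(a, \Delta_t(W_t))} \right\} \right].
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y = \dhel(P_t,W_t)$ and $z = \dhel(Q_t,W_t)$. Then
$$ I(W_t;J_t) = p_t D(P_t \| W_t) + q_t D(Q_t \| W_t) \geq p_t y^2 + q_t z^2 \geq p_t q_t (y+z)^2 \geq p_t q_t \, \dhel^2(P_t,Q_t). $$
By Lemma \ref{lem:joint}, the last expression is the right side of \eqref{eq:lower}.

For the second part, $I(W_t;J_t)$ is at most the expected relative entropy from the conditional law of $J_t$ given $W_t$ to any fixed law, which we take to have log-odds $a$. Put $\psi(z) = \log(1+e^z)$. The relative entropy from the Bernoulli law with log-odds $\Delta$ to that with log-odds $a$ is
$$ \psi(a) - \psi(\Delta) - \psi'(\Delta)(a - \Delta) = \psi''(z)(\Delta - a)^2/2 $$
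for some $z$ between $a$ and $\Delta$, and $\psi''(z) \leq \min(1/4,e^z)$.
\end{proof}

The Hellinger distance can be written in the same terms. The following identity is the single jump case of the Hellinger process formula (see \cite[Chapter IV]{jacod}). We write $X \vee x = \max(X,x)$.

\begin{lemma} \label{lem:hell}
Let $X$ and $Y$ be continuous, with distribution functions $F$ and $G$, and let $U$ and $V$ be the square roots of their reversed hazard measures. If $F(x) G(x) > 0$ then
\begin{equation} \label{eq:hellid}
\dhel^2(X \vee x, Y \vee x) = \| U - V \|^2_{\sqrt{FG} \, 1_{(x,\infty)}},
\end{equation}
and
\begin{equation} \label{eq:hellcut}
\big( \sqrt{F(x)} - \sqrt{G(x)} \big)^2 \leq \dhel^2(X \vee x, Y \vee x) \leq \dhel^2(X,Y) \leq \dhel^2(X \vee x, Y \vee x) + 2 \sqrt{F(x) G(x)}.
\end{equation}
\end{lemma}
\begin{proof}
By continuity, $2 \, d\sqrt{FG} = \sqrt{FG} \, (dF/F + dG/G)$ on $(x,\infty)$. Expanding the square, both sides of \eqref{eq:hellid} equal
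$$ 2 - 2\sqrt{F(x)G(x)} - 2 \int_{(x,\infty)} \sqrt{dF \, dG}. $$
This also gives the last inequality of \eqref{eq:hellcut}. The first comes from the atom at $x$, and the second from data processing.
\end{proof}

The easier direction of our problem is that nearly Gumbel variables reveal little about the winner.

\begin{proposition} \label{prop:converse}
Let $X_1$ and $X_2$ be independent and continuous, and let $Y_1$ and $Y_2$ be Gumbel with the same scale. If $\dhel^2(X_1,Y_1) + \dhel^2(X_2,Y_2) \leq h$, where $0 < h \leq 1$, then
$$ \II_\alpha(X_1,X_2) \leq C h \log \frac{e}{\max(\alpha,h)}. $$
\end{proposition}
\begin{proof}
Fix an admissible $t$ and let $m = \min(p_t,q_t) \geq \alpha/2$; we may assume $m > 0$. Let $\nu$ be the law of $(W_t,J_t)$, let $\nu'$ be the product of its marginals, and let $\nu_0$ be the corresponding joint law for independent $Y_1$ and $Y_2$. By Example \ref{ex:gumbel}, $\nu_0$ is a product measure. Data processing and the subadditivity of $\dhel^2$ over products give $\dhel^2(\nu,\nu_0) \leq h$ and $\dhel^2(\nu',\nu_0) \leq 2h$, so $\dhel^2(\nu,\nu') \leq 6h$.

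Now $d\nu/d\nu' \leq 1/m$, and $z \log z - z + 1 \leq C \log(e+z) (\sqrt{z}-1)^2$ for all $z \geq 0$. Hence $I(W_t;J_t) \leq C h \log(e/m)$. This suffices unless $m < h$ and $\alpha < h$. In that case we use the entropy of $J_t$ as a bound, to obtain $I(W_t;J_t) \leq m \log(e/m) \leq h \log(e/h)$.
\end{proof}

\section{Approximate linearity of the max-score} \label{sec:linear}

In this section $X_1$ and $X_2$ are independent and continuous, with $\II_\alpha(X_1,X_2) \leq \eps$ for some $0 \leq \alpha \leq 1/2$ and $0 < \eps \leq \eps_0$. Here $\eps_0$ is a sufficiently small absolute constant. We write $\| \cdot \|_+$ for the norm with weight $1_{(0,\infty)}$. We will compare both variables with the Gumbel variable $Y$ whose distribution function and square root of reversed hazard are
$$ G(x) = \exp(-3e^{-x}), \qquad V(x) = \sqrt{3} \, e^{-x/2}. $$

On a right half-line the weight in \eqref{eq:lower} is bounded below, so $U_1$ and $U_2$ are approximate eigenfunctions of the shifts. Averaging over the handicap turns this into a differential equation.

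\begin{lemma} \label{lem:right}
After translating $X_1$ and $X_2$ and multiplying both by the same positive number, we have $q_0 = 1/2$, $F_1(0)F_2(0) = e^{-6}$ and
\begin{equation} \label{eq:right}
\| U_i - V \|_+ \leq C \sqrt{\eps}, \qquad i = 1,2.
\end{equation}
\end{lemma}
\begin{proof}
Translate $X_2$ so that $q_0 = 1/2$, scale both variables so that $q_1 = 1/3$, and translate both so that $F_1(0)F_2(0) = e^{-6}$. For $t \geq 0$ we have $p_t \geq 1/2$, and $F_{W_t} \geq e^{-6}$ on $(0,\infty)$. Writing $\lambda_t = \sqrt{q_t/p_t}$, we see from \eqref{eq:lower} that
\begin{equation} \label{eq:eigen}
\| S_t U_2 - \lambda_t U_1 \|_+ \leq C \sqrt{\eps} \qquad \mbox{for admissible $t \geq 0$ with $q_t > 0$.}
\end{equation}
This applies to all $t \in [0,1]$, where $\lambda_t$ decreases from $1$ to $2^{-1/2}$. Since $\|U_1\|_+^2 + \|U_2\|_+^2 = 6$, the case $t = 0$ shows that
\begin{equation} \label{eq:norms}
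\| U_1 - U_2 \|_+ \leq C \sqrt{\eps}, \qquad \big| \|U_1\|_+ - \sqrt{3} \big| \leq C \sqrt{\eps}.
\end{equation}

We next remove the singular parts. Let $u_i \in L^2(0,\infty)$ be the square root of the density of the absolutely continuous part of $\Lambda_i$. Let $N \subset (0,\infty)$ be a Lebesgue null Borel set carrying the singular part of $\Lambda_1$ on this half-line. By Fubini's theorem, $\Lambda_2(N+t) = 0$ for almost every $t \in [0,1]$. Applying \eqref{eq:eigen} at such a $t$ gives
\begin{equation} \label{eq:sing}
\| U_1 - u_1 \|_+^2 = \Lambda_1(N) \leq C \eps.
\end{equation}
The square of the left side of \eqref{eq:eigen} is the sum of a singular and an absolutely continuous contribution, so also $\| S_t u_2 - \lambda_t u_1 \|_+ \leq C\sqrt{\eps}$ for every $t \in [0,1]$.

Define $v(x) = \int_0^1 u_2(x+t) dt$ for $x \geq 0$, and $\bar{\lambda} = \int_0^1 \lambda_t dt$. The function $v$ is locally absolutely continuous, with $v' = S_1 u_2 - u_2$. Minkowski's inequality, and the cases $t = 0$ and $t = 1$, give respectively
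$$ \| v - \bar{\lambda} u_1 \|_+ \leq C \sqrt{\eps}, \qquad \| v' + (1 - 2^{-1/2}) u_1 \|_+ \leq C \sqrt{\eps}. $$
Put $\kappa = (1-2^{-1/2})/\bar{\lambda} \in [1/4,1/2]$ and $\zeta = v' + \kappa v$. Then $\|\zeta\|_+ \leq C\sqrt{\eps}$, and
$$ v(x) = v(0) e^{-\kappa x} + \int_0^x e^{-\kappa(x-y)} \zeta(y) dy. $$
By Young's inequality the last term has norm at most $\|\zeta\|_+/\kappa$. Together with \eqref{eq:sing}, this shows that $\| U_1 - a e^{-\kappa x} \|_+ \leq C\sqrt{\eps}$, where $a = v(0)/\bar{\lambda} \geq 0$. By \eqref{eq:norms} we have $|a - \sqrt{6\kappa}| \leq C\sqrt{\eps}$, and hence
$$ \| U_i - \sqrt{6 \kappa} \, e^{-\kappa x} \|_+ \leq C \sqrt{\eps}, \qquad i = 1,2. $$
Finally, multiply both variables by $2\kappa$. This maps the measure $6\kappa e^{-2\kappa x} dx$ to $3e^{-x}dx$, and preserves $q_0$, $F_i(0)$ and the distances $\| \cdot \|_+$.
\end{proof}

We keep this normalization for the rest of the section. It is symmetric in $X_1$ and $X_2$, and \eqref{eq:eigen} still holds, since it used only $q_0 = 1/2$ and $F_1(0)F_2(0) = e^{-6}$.

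The left tail needs more care, because there the weight in \eqref{eq:lower} decays doubly exponentially. A handicap with odds $\rho$ gives a weight close to $G^{1+\rho}$, whereas \eqref{eq:hellid} requires one close to $G$. This gap produces the exponent in \eqref{eq:modulus}.

\begin{lemma} \label{lem:left}
Let $\max\{\alpha, 1/\log(1/\eps)\} \leq \rho \leq 1/2$ and put $\eta = \eps/\rho$. There is $s \leq 0$ such that, for $i = 1,2$,
\begin{gather}
1/4 \leq F_i/G \leq 4 \mbox{ on } [s,\infty), \qquad \eta^{1/(1+\rho)} \leq G(s) \leq C \eta^{1/(1+\rho)}, \label{eq:cutoff} \\
\| U_i - V \|^2_{G^{1+\rho} 1_{(s,\infty)}} \leq C \eta. \label{eq:weighted}
\end{gather}
Moreover
\begin{equation} \label{eq:master}
\dhel^2(X_i,Y) \leq C \eta^{1/(1+\rho)}, \qquad \dhel^2(X_i \vee x, Y \vee x) \leq C \eta \, G(x)^{-\rho} \quad \mbox{for all } x \in \re.
\end{equation}
\end{lemma}
\begin{proof}
Note that $\eps \leq \eta \leq \eps \log(1/\eps)$, so $\eta$ is small. Define $s_0 < 0$ by $G(s_0) = \eta^{1/(1+\rho)}$. By \eqref{eq:right} we have $|\sqrt{-\log F_i(x)} - \sqrt{-\log G(x)}| \leq C\sqrt{\eps}$ for $x \geq 0$, so $1/2 \leq F_i/G \leq 2$ on $[0,\infty)$. Let $s$ be the smallest number in $[s_0,0]$ such that $1/4 \leq F_i/G \leq 4$ on $[s,\infty)$ for both $i$. Write $E_i = U_i - V$, and let $\| \cdot \|_*$ be the norm in \eqref{eq:weighted}. Since $F_i(s) > 0$, both $\|E_i\|_*$ are finite. We proceed in three steps.

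\begin{enumerate}
\item Choose $t > 0$ with $q_t/p_t = \rho$. This handicap is admissible. Since $S_t V = e^{-t/2} V$ and $\|S_t E_2\|_+ \leq \|E_2\|_+$, combining \eqref{eq:right} and \eqref{eq:eigen} gives
\begin{equation} \label{eq:odds}
| e^{-t/2} - \sqrt{\rho} | \leq C \sqrt{\eps}, \qquad \mbox{that is,} \qquad | \rho^{-1/2} e^{-t/2} - 1 | \leq C \sqrt{\eta}.
\end{equation}
For $x > s$ we have $G(x) \geq \eps$ and $G(x+t) = G(x)^{e^{-t}}$, so
$$ F_{W_t}(x) \geq \frac{1}{16} G(x)^{1+e^{-t}} \geq \frac{1}{16} \eps^{C\sqrt{\eps}} G(x)^{1+\rho} \geq c \, G(x)^{1+\rho}. $$
As $q_t \geq 2\rho/3$, it follows from \eqref{eq:lower} that $\| U_1 - \rho^{-1/2} S_t U_2 \|_* \leq C \sqrt{\eta}$. Now decompose
$$ E_1 = \left( U_1 - \rho^{-1/2} S_t U_2 \right) + \left( \rho^{-1/2} e^{-t/2} - 1 \right) V + \rho^{-1/2} S_t E_2. $$
Using \eqref{eq:odds} and $\|V\|_*^2 \leq \int G V^2 dx = 1$, we obtain
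\begin{equation} \label{eq:step1}
\| E_1 \|_* \leq C \sqrt{\eta} + \rho^{-1/2} \| S_t E_2 \|_*.
\end{equation}

\item Changing variables, $\rho^{-1} \| S_t E_2 \|_*^2 = \| E_2 \|_\phi^2$, where
$$ \phi(y) = \rho^{-1} G(y)^{(1+\rho) e^t} 1_{(s+t,\infty)}(y). $$
By \eqref{eq:right}, the region $y > 0$ contributes at most $\rho^{-1} \|E_2\|_+^2 \leq C \eta$. For $y \leq 0$ we have $G(y) \leq e^{-3}$. Also \eqref{eq:odds} gives $e^t \geq 0.9/\rho$, so that $e^t - 1 \geq 0.4/\rho$. Hence for $y \leq 0$
$$ \frac{\phi(y)}{G(y)^{1+\rho}} \leq \rho^{-1} e^{-1.2/\rho} \leq 2 e^{-2.4} < \frac{1}{4}. $$
Substituting in \eqref{eq:step1} gives $\|E_1\|_* \leq C\sqrt{\eta} + \frac{1}{2} \|E_2\|_*$. The same argument applies with $X_1$ and $X_2$ exchanged. Adding the two inequalities proves \eqref{eq:weighted}.

\item If $x \geq s$, then $\sqrt{F_i G} \leq 2G \leq 2 G(x)^{-\rho} G^{1+\rho}$ on $(x,\infty)$. So \eqref{eq:hellid} and \eqref{eq:weighted} prove the second bound of \eqref{eq:master} for $x \geq s$.

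If $s > s_0$, then by continuity $F_i(s)/G(s) \in \{1/4,4\}$ for some $i$. The first inequality of \eqref{eq:hellcut} then gives $G(s)/4 \leq C \eta \, G(s)^{-\rho}$. This proves \eqref{eq:cutoff}, which is immediate if $s = s_0$.

The last inequality of \eqref{eq:hellcut} now yields
$$ \dhel^2(X_i,Y) \leq C \eta \, G(s)^{-\rho} + 4 G(s) \leq C \eta^{1/(1+\rho)}. $$
This is the first bound of \eqref{eq:master}. It implies the second for $x < s$, by data processing, because there $\eta \, G(x)^{-\rho} \geq \eta \, G(s)^{-\rho} \geq c \, \eta^{1/(1+\rho)}$. \qedhere
\end{enumerate}
\end{proof}

\section{Stability and convergence to the Gumbel} \label{sec:stab}

We can now prove the main result. Recall the definition of $\omega_\alpha$ from \eqref{eq:modulus}.

\begin{theorem} \label{thm:main}
There is an absolute constant $C$ with the following property. Let $X_1$ and $X_2$ be independent continuous random variables with $\II_\alpha(X_1,X_2) \leq \eps$, where $0 \leq \alpha \leq 1/2$ and $0 < \eps \leq 1$. Then there are Gumbel variables $Y_1$ and $Y_2$ with the same scale such that, for $i = 1,2$,
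\begin{align}
\dtv(X_i,Y_i) & \leq C \sqrt{\eps}, \label{eq:maintv} \\
\dhel^2(X_i,Y_i) & \leq C \omega_\alpha(\eps), \label{eq:mainhell} \\
\dhel^2 \left( F_{X_i}^\tau, F_{Y_i}^\tau \right) & \leq C \tau \eps \qquad \mbox{for all real } \tau \geq 2. \label{eq:mainpower}
\end{align}
\end{theorem}
\begin{proof}
Since $\omega_\alpha(\eps) \geq \eps$, we may assume that $\eps \leq \eps_0$. It is enough to prove the bounds with $Y_1 = Y_2 = Y$ in the normalization of Lemma \ref{lem:right}, since undoing it gives Gumbel variables with a common scale.

For \eqref{eq:mainhell}, apply Lemma \ref{lem:left} with $\rho = \max\{\alpha, 1/\log(1/\eps)\}$. Since $\frac{1}{1+\alpha} - \frac{1}{1+\rho} \leq 1/\log(1/\eps)$, we have
$$ \eta^{1/(1+\rho)} \leq \rho^{-1} \eps^{1/(1+\rho)} \leq e \rho^{-1} \eps^{1/(1+\alpha)} \leq e \, \omega_\alpha(\eps). $$

For the other two bounds, apply Lemma \ref{lem:left} with $\rho = 1/2$, so that $\eta = 2\eps$. Define $x_k$ by $G(x_k) = e^{-k}$, with $x_0 = \infty$. Using $(b-a)_+ \leq 2\sqrt{b} \, |\sqrt{b} - \sqrt{a}|$, the Cauchy--Schwarz inequality on each interval $(x_{k+1},x_k)$, and \eqref{eq:master}, we find
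$$ \dtv(X_i,Y) = \int (dG - dF_i)_+ \leq \sum_{k=0}^\infty 2 e^{-k/2} \dhel(X_i \vee x_{k+1}, Y \vee x_{k+1}) \leq C \sqrt{\eps} \sum_{k=0}^\infty e^{-k/4}, $$
which is \eqref{eq:maintv}.

Finally, raising a distribution function to the power $\tau$ multiplies its reversed hazard measure by $\tau$. On $[s,\infty)$ we have $(F_i G)^{\tau/2} \leq 4G^2 \leq 4G^{3/2}$. So Lemma \ref{lem:hell}, \eqref{eq:cutoff} and \eqref{eq:weighted} give
\[ \dhel^2(F_i^\tau,G^\tau) \leq 4\tau \| U_i - V \|^2_{G^{3/2} 1_{(s,\infty)}} + 8 G(s)^2 \leq C \tau \eps + C \eps^{4/3}. \qedhere \]
\end{proof}

Continuity cannot simply be dropped, since for constant $X_1$ and $X_2$ the maximum carries no information at all. We next show that \eqref{eq:maintv} and \eqref{eq:mainhell} are optimal, by adding a rapid oscillation to the Gumbel max-score.

\begin{theorem} \label{thm:sharp}
There are absolute constants $c, \eps_1 > 0$ such that, for every $0 \leq \alpha \leq 1/2$ and $0 < \eps \leq \eps_1$, some random variable $X$ with a bounded positive density satisfies
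$$ \II_\alpha(X) \leq \eps, \qquad \dtv(X,\GG) \geq c \sqrt{\eps}, \qquad \dhel^2(X,\GG) \geq c \, \omega_\alpha(\eps). $$
\end{theorem}
\begin{proof}
Let $B : (0,\infty) \to [0,1/4]$ be piecewise continuous with compact support in $[1,\infty)$, to be chosen below. Put $b(x) = \sqrt{B(e^{-x})}$ and $\sigma_N(x) = (-1)^{\lfloor Nx \rfloor}$, and let $X^{(N)}$ have max-score
$$ \Theta(x) = -x + \log \left( 1 + b(x) \sigma_N(x) \right), $$
that is, distribution function $F_N(x) = \exp(-\int_x^\infty e^{\Theta(y)} dy)$. Write $G_0$ and $g$ for the standard Gumbel distribution function and density. As $N \to \infty$, we have $\int_x^\infty e^{-y} b(y) \sigma_N(y) dy \to 0$ uniformly in $x$. So $F_N/G_0 \to 1$, and the density satisfies $f_N = (1+o(1)) (1 + b\sigma_N) g$, both uniformly.

\begin{enumerate}
\item We first bound the distance to $\GG$ from below. Let $T = S_{1/N}$, so that $T\sigma_N = -\sigma_N$. By continuity of translation in $L^1$ and $L^2$,
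$$ \| f_N - T f_N \|_{L^1} \to 2 \int g b, \qquad \| \sqrt{f_N} - T \sqrt{f_N} \|_{L^2}^2 \to \int g \big( \sqrt{1+b} - \sqrt{1-b} \big)^2 \geq \int g b^2. $$
Let $\tilde{g}$ be any Gumbel density, with scale $\beta$. Its Fisher information for location is $\beta^{-2}$, so $\| \sqrt{\tilde{g}} - T\sqrt{\tilde{g}} \|_{L^2} \leq 1/(2N\beta)$ and $\| \tilde{g} - T\tilde{g} \|_{L^1} \leq 1/(N\beta)$. These tend to zero uniformly over $\beta \geq N^{-1/2}$, and in that range we use
$$ \| f_N - Tf_N \|_{L^1} \leq 2 \| f_N - \tilde{g} \|_{L^1} + \| \tilde{g} - T \tilde{g} \|_{L^1} $$
and its $L^2$ analogue for the square roots. If $\beta < N^{-1/2}$ then $\int \sqrt{f_N \tilde{g}} \leq C\sqrt{\beta} \leq CN^{-1/4}$, so both distances tend to their largest possible values. Hence for large $N$
\begin{equation} \label{eq:far}
\dtv(X^{(N)},\GG) \geq \frac{1}{4} \int_1^\infty e^{-w} \sqrt{B(w)} \, dw, \qquad \dhel^2(X^{(N)},\GG) \geq \frac{1}{8} \int_1^\infty e^{-w} B(w) \, dw.
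\end{equation}

\item We next bound the mutual information for two copies of $X^{(N)}$. By symmetry we may take $t \geq 0$, and we write $\rho = e^{-t}$. We have $|\Delta_t(x) + t| \leq 2b(x) + 2b(x+t) \leq 2$. For large $N$, and all $t \geq 0$, the density of $W_t$ is at most $C e^{-x} \exp(-(1+\rho)e^{-x})$. Taking $a = -t$ in \eqref{eq:upper} and substituting $w = e^{-x}$ gives
\begin{align*}
I(W_t;J_t) & \leq C \rho \int_0^\infty e^{-(1+\rho)w} \left( B(w) + B(\rho w) \right) dw \\
& = C \int_1^\infty \left( \rho e^{-(1+\rho)w} + e^{-(1+1/\rho)w} \right) B(w) \, dw.
\end{align*}
For $w \geq 1$ the second term in the bracket is at most the first, since $1/\rho - \rho \geq \log(1/\rho)$. So there is an absolute constant $C_1$ such that
\begin{equation} \label{eq:small}
I(W_t;J_t) \leq C_1 \rho \int_1^\infty e^{-(1+\rho)w} B(w) \, dw.
\end{equation}

\item Put $\theta = \eps/(7C_1)$, define $w_1$ by $\theta e^{(1+\alpha)w_1} = 1/4$, and let $K = \min(1/\alpha, w_1/2)$. For small $\eps$ we have $w_1 > 4$ and $w_1 \geq c \log(e/\eps)$. Choose
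$$ B(w) = \theta \, 1_{[1,2]}(w) + \theta e^{(1+\alpha)w} \, 1_{[w_1-K,w_1]}(w). $$
Since $F_N \to G_0$ uniformly, $q_t \to \rho/(1+\rho)$ uniformly in $t$. Thus for large $N$ every admissible $t \geq 0$ has $\rho \geq \alpha - 1/w_1$. Writing $\rho' = \max(\rho,\alpha)$, we then have $\rho e^{-\rho w} \leq e \rho' e^{-\rho' w}$ for $w \leq w_1$. Splitting $\rho' = \alpha + (\rho' - \alpha)$, we deduce from \eqref{eq:small} that
$$ I(W_t;J_t) \leq C_1 \theta \left( 1 + e \rho' \int_{w_1-K}^{w_1} e^{-(\rho'-\alpha)w} dw \right) \leq C_1 \theta \left( 1 + e(\alpha K + 1) \right) \leq \eps. $$
On the other hand, the first integral in \eqref{eq:far} is at least $c\sqrt{\theta}$, and the second is at least
$$ \theta K e^{\alpha w_1 - 1} = \frac{K (4\theta)^{1/(1+\alpha)}}{4e} \geq c \, \omega_\alpha(\eps). $$
\end{enumerate}
The result follows on taking $X = X^{(N)}$ with $N$ large.
\end{proof}

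We now return to the extreme value setting of \cite{johnson}. By \eqref{eq:mainpower}, the loss between $\eps$ and $\omega_\alpha(\eps)$ disappears once the sample size is doubled.

\begin{corollary} \label{cor:maxima}
Let $M_n$ be the maximum of $n$ independent copies of a continuous random variable $X$.
\begin{enumerate}
\item Fix $0 \leq \alpha \leq 1/2$. There exist $a_n > 0$ and $b_n$ such that $(M_n - b_n)/a_n$ converges to the standard Gumbel in total variation if and only if $\II_\alpha(M_n) \to 0$.
\item For all $n \geq 1$ and $2n \leq m \leq 3n$, with absolute constants,
$$ c \, \dhel^2(M_m,\GG) \leq \II_{1/2}(M_n) \leq C \, \dhel^2(M_n,\GG). $$
In particular, if $r_n > 0$ satisfies $r_{\lfloor n/2 \rfloor} = O(r_n)$, then $\dhel^2(M_n,\GG) = O(r_n)$ if and only if $\II_{1/2}(M_n) = O(r_n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Suitable norming constants exist exactly when $\dtv(M_n,\GG) \to 0$, so the first part follows from \eqref{eq:maintv} and Proposition \ref{prop:converse}. In the second part the lower bound is \eqref{eq:mainpower} with $\tau = m/n$, letting $\eps$ decrease to $\II_{1/2}(M_n)$. The upper bound follows from Proposition \ref{prop:converse} and $\II_{1/2} \leq \log 2$. For the last claim, use the lower bound with $n = \lfloor m/2 \rfloor$.
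\end{proof}

\begin{example}
Suppose that $X$ has a positive density and finite variance, and that its max-score is twice differentiable with $|\Theta_X''| \leq A$ on $\re$. Then for every $n$
\begin{equation} \label{eq:curv}
\dtv(M_n,\GG) \leq C A \var(M_n).
\end{equation}
To see this, write $v = \var(M_n)$ and consider two independent copies $M_n$ and $M_n'$. Since $\Theta_{M_n} = \Theta_X + \log n$, the function $\Delta_t$ is $A|t|$-Lipschitz. The Efron--Stein inequality gives $\var(W_t) \leq 2v$. If $t$ is admissible for $\alpha = 1/2$ then $\pr(|M_n - M_n'| \geq |t|) \geq 2/3$, so $t^2 \leq 3v$ by Chebyshev's inequality. Hence \eqref{eq:upper} gives $I(W_t;J_t) \leq \var(\Delta_t(W_t))/8 \leq 3A^2v^2/4$, and \eqref{eq:curv} follows from \eqref{eq:maintv}.

For the standard Gaussian, $\Theta_X''(x) = -\var(X \mid X \leq x) \in [-1,0]$ and $\var(M_n) = O(1/\log n)$ (see \cite[Proposition 2.1]{resnick}). We recover the known rate $1/\log n$, which by Hall \cite{hall} no choice of norming constants can improve.
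\end{example}

\begin{remark}
Mutual information, $\dtv$ and $\dhel$ are unchanged by strictly increasing continuous maps. Applying Theorems \ref{thm:main} and \ref{thm:sharp} to $\log X_i$ for positive variables, or to $-\log(-X_i)$ for negative ones, gives the same sharp bounds for multiplicative handicaps. The Gumbel laws are then replaced by Fr\'{e}chet or (reversed) Weibull laws with endpoint $0$ and a common shape parameter.
\end{remark}

\begin{remark} \label{rem:cauchy}
No bound tending to zero with $\II_\alpha(X)$ can hold for $D(X \| \GG)$. Let $X$ be a mixture of a Gumbel law and a Cauchy law, with weight $h > 0$ on the latter. Then $\II_0(X) \to 0$ as $h \to 0$ by Proposition \ref{prop:converse}, but $D(X \| \GG) = \infty$ by Lemma \ref{lem:tilt} below.
\end{remark}

\section{Large handicaps and relative entropy} \label{sec:relent}

To recover the relative entropy, we compare the conditional laws $P_t$ and $Q_t$ directly and let the handicap grow. Take $X_1 = X$ and $X_2 = Z$ in Definition \ref{def:contest}, and define
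$$ L(X,Z) := \limsup_{t \to \infty} D(P_t \| Q_t), $$
with the convention that $D(P_t \| Q_t) = \infty$ if $q_t = 0$. This measures how well the winning value distinguishes a win for the favourite $X$ from a win for the long shot $Z - t$. We write $P$ and $F$ for the law and distribution function of $X$.

The following lemma is the formula of \cite[Proposition 2.4]{johnson}, optimized over the location and written as a single relative entropy.

\begin{lemma} \label{lem:tilt}
Let $X$ be continuous, let $\lambda > 0$, and let $Y_\mu$ be Gumbel with location $\mu$ and scale $1/\lambda$. If $\ep e^{-\lambda X} = \infty$ then $D(X \| Y_\mu) = \infty$ for all $\mu$. Otherwise
$$ \inf_\mu D(X \| Y_\mu) = D(P \| R_\lambda), \qquad \mbox{where } R_\lambda(dx) := \frac{\lambda F(x) e^{-\lambda x} dx}{\ep e^{-\lambda X}}. $$
\end{lemma}
\begin{proof}
Write $w(x) = e^{-\lambda(x-\mu)}$ and $z = \ep w(X)$. Since $w(Y_\mu)$ is standard exponential, the Donsker--Varadhan inequality with test function $w/2$ gives $D(X \| Y_\mu) \geq z/2 - \log 2$, which proves the first claim.

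By Fubini's theorem $\int \lambda F(x) e^{-\lambda x} dx = \ep e^{-\lambda X}$, so if $z < \infty$ then $R_\lambda$ is a probability measure. The logarithm of its density with respect to the law of $Y_\mu$ is $\log F + w - \log z$. As $\ep \log F(X) = -1$, we obtain $D(X \| Y_\mu) = D(P \| R_\lambda) + z - 1 - \log z$. This is minimized by choosing $\mu$ so that $z = 1$.
\end{proof}

We now show that no opponent $Z$, however irregular its tail, can make $L(X,Z)$ smaller than the relative entropy from $X$ to the Gumbel family. The proof extracts an exponential from the tail of $Z$ by averaging near an abscissa of convergence, a device familiar from Patterson's construction of conformal measures \cite{patterson}.

\begin{theorem} \label{thm:relent}
For every continuous random variable $X$,
$$ D(X \| \GG) = \inf_Z L(X,Z), $$
where the infimum is over all continuous $Z$ independent of $X$. The infimum is unchanged if $Z$ is required to be Gumbel. In particular $D(X \| \GG) \leq L(X,X')$ for an independent copy $X'$ of $X$.
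\end{theorem}
\begin{proof}
First let $\lambda$ be such that $\inf_\mu D(X \| Y_\mu)$ is finite, and take $Z$ to be Gumbel with scale $1/\lambda$. By Lemma \ref{lem:joint},
$$ P_t(dx) = F_Z(x+t) P(dx)/p_t, \qquad Q_t(dx) = F_Z(x+t) R_\lambda(dx)/p_t', $$
where the normalizing constants $p_t$ and $p_t'$ tend to $1$. By dominated convergence
$$ D(P_t \| Q_t) = \frac{1}{p_t} \int F_Z(x+t) \log \frac{dP}{dR_\lambda}(x) \, P(dx) + \log \frac{p_t'}{p_t} \to D(P \| R_\lambda). $$
So by Lemma \ref{lem:tilt} the infimum over Gumbel $Z$ is at most $D(X \| \GG)$.

Conversely, let $Z$ be any continuous variable and suppose that $L(X,Z) < K < \infty$. Then $q_t > 0$ for all $t$, and $D(P_t \| Q_t) \leq K$ for all large $t$. Also $\dtv(P_t,P) \leq q_t \to 0$. By Lemma \ref{lem:tilt} it suffices to find $\lambda > 0$ with $\ep e^{-\lambda X} < \infty$ and $D(P \| R_\lambda) \leq K$.

\begin{enumerate}
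\item We show that $q_t$ decays at most exponentially. Choose $a \in \re$ and $d > 0$ with $F(a-d) > 0$ and $F(a) < 1$, and let $A = (a,\infty)$. For large $t$, data processing gives $P_t(A) \log(1/Q_t(A)) \leq K + \log 2$. Since $P_t(A) \to P(A) > 0$, there is $\delta > 0$ such that $Q_t(A) \geq \delta$ for large $t$. For such $t$
$$ q_{t+d} \geq F(a-d) \, \pr(Z - t > a) \geq F(a-d) \, \delta \, q_t. $$
Hence
$$ \lambda := \sup \left\{ u \in \re : \int_0^\infty e^{ut} q_t \, dt < \infty \right\} \in [0,\infty). $$

\item For an integer $k \geq 2$ and $T > 0$, let $\varphi(t) = \exp(\lambda t - |t-T|/k)$. Then $\varphi(t) q_t$ is integrable on $\re$. As $T \to \infty$, the function $e^{T/k} \varphi(t) q_t$ increases to $e^{(\lambda + 1/k)t} q_t$, which is integrable on $(-\infty,k]$ but not on $\re$. So we can fix $T = T_k$ such that the probability measure $\pi_k(dt) \propto \varphi(t) q_t dt$ gives mass at most $1/k$ to $(-\infty,k]$.

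Consider the mixture $\bar{Q}_k = \int Q_t \, \pi_k(dt)$. For measurable $\xi \geq 0$ we have $q_t \int \xi \, dQ_t = \ep [\xi(Z-t) F(Z-t)]$. Integrating against $\varphi(t) dt$ shows that $\bar{Q}_k$ has density $F(x) m_k(x)$, where $m_k(x)$ is proportional to $\ep \varphi(Z-x)$. From the form of $\varphi$, the function $\log m_k(x) + \lambda x$ is $(1/k)$-Lipschitz.

Since $\bar{Q}_k$ has mass one, the numbers $m_k(0)$ are bounded. Along a subsequence, therefore, $m_k(x) \to \theta e^{-\lambda x}$ locally uniformly, for some $\theta \geq 0$. By Fatou's lemma, the measure $Q_\infty(dx) = \theta F(x) e^{-\lambda x} dx$ has mass $z \leq 1$.

\item Let $P_k'$ and $Q_k'$ be the mixtures of $P_t$ and $Q_t$ with respect to $\pi_k$ conditioned on $(k,\infty)$. By joint convexity, $D(P_k' \| Q_k') \leq K$ for large $k$. We have $\dtv(P_k',P) \leq q_k$ and $\dtv(Q_k',\bar{Q}_k) \leq 1/k$. So on the one-point compactification of $\re$, along the subsequence, $P_k'$ converges weakly to $P$, and $Q_k'$ converges weakly to $Q_\infty$ plus an atom of mass $1-z$ at infinity.

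By joint lower semicontinuity, the relative entropy between these limits is at most $K$. This forces $\theta > 0$. Hence $\int F(x) e^{-\lambda x} dx < \infty$, which implies that $\lambda > 0$, that $\ep e^{-\lambda X} < \infty$ and that $Q_\infty = z R_\lambda$. The relative entropy between the limits then equals $D(P \| R_\lambda) - \log z$, and so $D(P \| R_\lambda) \leq K$. \qedhere
\end{enumerate}
\end{proof}

For continuous laws, the distance from the Gumbel family can thus be read off from what a maximum reveals about who attained it. Moderate odds suffice for total variation, the range of odds fixes the Hellinger exponent, and the limit of very long odds gives the relative entropy. We have not tried to optimize the absolute constants, and it would be interesting to find the best one in \eqref{eq:maintv}. Another natural question is whether the invariance property is similarly stable for the dependent variables considered in \cite{fosgerau, resnickroy}.

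\end{document}
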